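# How much splitting gains in interval coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval coloring gives each vertex of a graph a prescribed number of consecutive colors, so that adjacent vertices share no color. Delle Donne and Marenco recently allowed two intervals per vertex. We study the largest factor by which the number of colors can drop when $\ell$ intervals per vertex are allowed instead of $k$. This factor is exactly $\lceil \ell/k\rceil$. With real endpoints it is exactly $\ell/k$, even on chordal graphs. On graphs with $n$ vertices it is

$$\Theta\Big(\min\Big\{\frac{\ell}{k},\ 1+\frac{\ln n}{\ln(1+k/\ln n)}\Big\}\Big)$$

whenever $\ell\ge\ln^4 n$, and it is within a factor $O(\log\log n)$ of this expression for smaller $\ell$. In particular, the worst-case gain of unlimited splitting over one or two intervals is $\Theta(\log^2 n)$. The gain of unlimited splitting over $\lceil n^\gamma\rceil$ intervals tends to $\lceil 1/\gamma\rceil$ when $0<\gamma<1$ and $1/\gamma$ is not an integer.

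*Keywords:* interval coloring; limited preemption; conflict scheduling; integrality gap

## 1. Introduction

Let $G=(V,E)$ be a graph and let $d\in\mathbb Z_+^V$ be a nonzero vector of demands. An *interval coloring* assigns $d_v$ consecutive colors to each vertex $v$, with disjoint sets on adjacent vertices. If colors are time units and edges are conflicts between tasks, then an interval coloring is a schedule without interruptions.

Motivated by berth allocation, Delle Donne and Marenco [5] introduced *split-interval coloring*, in which each task may be interrupted once, and studied the associated polytope. They give a six-vertex instance in which splitting reduces the number of colors from four to three. They stop at two intervals because they expect further interruptions to cost a port more than they save. This raises the question of how much can be saved, both by the first interruption and by later ones.

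**Definition 1 ($k$-split coloring).** *For $k\in\{1,2,\dots,\infty\}$, a $k$-split coloring of $(G,d)$ with $c$ colors assigns to each $v\in V$ a set $\varphi(v)\subseteq\{1,\dots,c\}$ of size $d_v$ that is a union of at most $k$ integer intervals, with $\varphi(u)\cap\varphi(v)=\emptyset$ for $uv\in E$. The least feasible $c$ is $\chi_k(G,d)$.*

Thus $\chi_1$ and $\chi_2$ are the parameters $\chi_{IC}$ and $\chi_{SIC}$ of [5], and $\chi_\infty$ is the optimum under unlimited preemption. For finite $k$ and $k\le\ell\le\infty$, let $\Gamma(n,k,\ell)$ be the supremum of $\chi_k/\chi_\ell$ over all instances with at most $n$ vertices. We prove three results.

- Theorem 1 determines $\Gamma(n,k,\ell)$ up to absolute constants when $\ell\ge\ln^4n$, and up to a factor $O(\log\log n)$ otherwise. For fixed $k$ it gives $\Gamma(n,k,\infty)=\Theta(\log^2n)$.
- Theorem 2 gives the exact worst case when $n$ is unrestricted. In particular, one interruption can improve the optimum by a factor arbitrarily close to $2$, even on chordal graphs.
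- Theorem 3 shows that, for polynomially many intervals, the gain of unlimited splitting is a staircase. It equals $2+o(1)$ for $\sqrt n\ln^3n\le k=o(n)$, it equals $3+o(1)$ for $n^{1/3}\ln^3n\le k=o(\sqrt n)$, and so on.

Ratios of this kind are known in scheduling as the power of preemption; on unrelated machines the ratio is $4$ [4]. For conflict graphs, two separate logarithmic losses are familiar. Rounding a fractional coloring loses a factor $O(\log n)$ [9], which is tight for Kneser graphs [10]. Coloring geometric classes of demands separately loses another such factor, as in the algorithm of Pemmaraju, Penumatcha and Raman for chordal graphs [11]. These ideas place $\Gamma(n,1,\infty)$ between $\Omega(\log n)$ and $O(\log^2 n)$, and our upper bounds in terms of $n$ combine them. The main contribution is the lower bound, which shows that the two losses really multiply. We know of no earlier lower bound of order greater than $\log n$.

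The closest work on a bounded number of pieces concerns online memory allocation. Robson [12] proved logarithmic bounds for unsplit requests. Bender et al. [1] showed that the optimal competitive ratio with $k$ fragments per request is $\Theta(\log_{k+1}M)$, where $M$ is the peak volume. Our chordal construction adapts Robson's adversary so that an $\ell$-split solution always remains available.

## 2. The split chromatic numbers

We write $\omega(G,d)$ for the largest total demand of a clique. A *real* $k$-split coloring of length $c$ is defined as in Definition 1, except that $\varphi(v)$ is a union of at most $k$ half-open subintervals of $[0,c)$ and has measure $d_v$. Let $\chi_k^*$ be the infimum of the feasible lengths. Then $\omega\le\chi_k^*\le\chi_k$.

We first identify the graphs on which the second interval is never useful. A graph is *superperfect* if $\chi_1(G,d)=\omega(G,d)$ for every $d$ (see [7]).

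**Proposition 1.** *We have $\chi_2(G,d)=\chi_1(G,d)$ for every $d$ if and only if $G$ is superperfect.*

*Proof.* Sufficiency follows from $\omega\le\chi_2\le\chi_1$. Suppose that $\chi_1=\chi_2$ for all demands. Concatenating two interval colorings gives

$$\chi_1(G,d+d')=\chi_2(G,d+d')\le\chi_1(G,d)+\chi_1(G,d').$$

Since $d$ is a sum of $\chi_\infty(G,d)$ incidence vectors of stable sets, we obtain $\chi_1=\chi_\infty$.

Put demand $2$ on an induced subgraph $H$ and demand $0$ elsewhere. Every interval of two colors contains an even color, so $\chi_1\ge2\chi(H)$. An odd hole would give $\chi_1\ge6$ and $\chi_\infty\le5$. An odd antihole on $2r+1$ vertices would give $\chi_1\ge2r+2$ and $\chi_\infty\le2r+1$. Hence $G$ is perfect by the strong perfect graph theorem [3], and so $\chi_\infty=\omega$ for all demands [8]. ∎

The next two lemmas provide all our upper bounds.

**Lemma 1 (Stretching Lemma).** *If $k\le\ell<\infty$, then $\chi_k\le\lceil\ell/k\rceil\chi_\ell$ and $\chi_k^*\le(\ell/k)\chi_\ell^*$.*

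*Proof.* Keep the $k$ longest intervals of each vertex. They carry at least a fraction $k/\ell$ of its demand. Stretch the color axis by the stated factor and trim any surplus. ∎

**Lemma 2 (Sampling Lemma).** *For $n\ge2$, $g>1$, $0<\delta\le1$ and every positive integer $q$,*

$$\Gamma(n,k,\infty)\le q\Big(1+\delta+\frac{18g\ln(2n)}{\delta^2k}\Big)+\frac n{g^q}.$$

*Proof.* Fix an $\infty$-split coloring with $c$ colors. The vertices with $d_v\le c/g^q$ can be placed one after another in at most $nc/g^q$ colors. The others fall into $q$ classes of the form $D/g<d_v\le D$ with $D\le c$. We give each class its own colors.

If $D\le k$, the given coloring is already $k$-split on the class. Otherwise let $\lambda=\lceil D/k\rceil\le2D/k$, and create

$$M=\Big\lceil\frac{(1+\delta)c}{\lambda}+\frac{8cg\ln(2n)}{\delta^2D}\Big\rceil$$

slots of $\lambda$ consecutive colors. For each slot, independently choose a uniformly random old color and offer the slot to all vertices holding that color.

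The number of slots offered to a vertex $v$ of the class is binomial. Its mean $Md_v/c$ is at least $(1+\delta)d_v/\lambda$ and at least $8\ln(2n)/\delta^2$. By the Chernoff bound, fewer than $d_v/\lambda$ slots are offered with probability at most $\exp(-\delta^2Md_v/(8c))\le1/(2n)$. Hence, in some outcome, every vertex can take $\lceil d_v/\lambda\rceil\le k$ slots. Finally, $M\lambda\le c\,(1+\delta+18g\ln(2n)/(\delta^2k))$. ∎

For the lower bound we need a small set family that can avoid both a sparse graph and the heavy elements of a weight function. Fix positive integers $k,R,m$ and a real number $L\ge1$, and put

$$h=\min\{4k,L\},\qquad g=\max\{2,\lceil4k/h\rceil\},\qquad \Delta=\frac{mL}{64h},\tag{1}$$

$$s_i=8kRg^{i-1}\quad(1\le i\le m),\qquad s=s_m,\qquad b=s^6.\tag{2}$$

We write $[b]=\{1,\dots,b\}$ and $z_+=\max\{z,0\}$.

**Definition 2.** *Let $\mu:[b]\to\mathbb Z_+$, and let $P$ be a set of two-element subsets of $[b]$. The pair $(\mu,P)$ is* admissible *if*

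$$\sum_y\mu(y)\le Rb,\qquad\sum_y(\mu(y)-R)_+\le\Delta b,\qquad|P|\le bs^3/8.$$

**Lemma 3 (Avoidance Lemma).** *There is a family $\mathcal F$ of at most $e^Lb^3$ subsets of $[b]$, with sizes in $\{s_1,\dots,s_m\}$, such that for every admissible $(\mu,P)$ some $A\in\mathcal F$ satisfies:*

*(a) $A$ contains no member of $P$;*

*(b) every set of at most $k$ elements of $A$ has $\mu$-weight at most $kR+|A|/2$.*

*Proof.* Fix an admissible pair and let $f=(\mu-R)_+$. Define

$$Y_i=\{y:f(y)>s_i/h\},\qquad Z_i=\{y:s_i/(4k)<f(y)\le s_i/h\},$$

and let $W_i$ be the total $f$-weight of $Z_i$. Since $g\ge2$,

$$\sum_is_i|Y_i|=\sum_y\ \sum_{i:\,s_i<hf(y)}s_i\le2h\sum_yf(y)\le\frac{mLb}{32}.$$

The sets $Z_i$ are pairwise disjoint because $g\ge4k/h$. If $h=4k$, they are empty. Otherwise $h=L$ and $\Delta=m/64$. In both cases $\sum_iW_i\le mb/64$. Therefore

$$\sum_{i=1}^m\Big(\frac{16s_i|Y_i|}{Lb}+\frac{32W_i}b\Big)\le m,$$

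and some index $i$ satisfies $s_i|Y_i|\le Lb/16$ and $W_i\le b/32$. Also, $|Y_i|\le Rbh/s_1\le b/2$.

Draw $s_i$ independent uniform elements of $[b]$. They all avoid $Y_i$ with probability

$$(1-|Y_i|/b)^{s_i}\ge\exp(-2s_i|Y_i|/b)\ge e^{-L}.$$

Conditioned on this event, the draws are independent and uniform on at least $b/2$ elements. The conditional probability that two of them coincide or form a member of $P$ is at most

$$\binom s2\frac{b+2|P|}{(b/2)^2}\le\frac{s^5}b\le\frac18.$$

The conditional expectation of the $f$-weight drawn from $Z_i$ is at most $2s_iW_i/b\le s_i/16$. This weight therefore exceeds $s_i/4$ with conditional probability at most $1/4$.

Thus, with probability at least $e^{-L}/2$, we obtain an $s_i$-element set $A$ that avoids $Y_i$, satisfies (a), and has $f$-weight at most $s_i/4$ in $Z_i$. Each element of $A\setminus Z_i$ has $f$-weight at most $s_i/(4k)$. Since $\mu\le R+f$, the set also satisfies (b).

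Now perform this experiment $\lceil2e^Lb^2\rceil$ times for every $i$, and let $\mathcal F$ consist of the samples without repeated elements. A fixed admissible pair is left without a suitable set with probability at most $e^{-b^2}$. There are at most $(Rb+1)^b2^{\binom b2}<e^{b^2}$ admissible pairs, so some outcome works for all of them. Its size is at most $3me^Lb^2\le e^Lb^3$. ∎

We place a copy of $\mathcal F$ at every internal node of a tree. Each level of the tree then adds $\Delta$ to the ratio, until the ratio reaches $R$.

**Lemma 4 (Stacking Lemma).** *With the parameters (1)–(2), for every integer $T\ge1$ there is an instance with at most $e^Lb^{T+3}$ vertices such that*

$$\chi_s\le b^T\qquad\text{and}\qquad\chi_k^*\ge b^T\min\{R,T\Delta\}.$$

*Proof.* Divide the colors $1,\dots,b^T$ recursively into $b$ equal consecutive blocks. A node $Q$ of height $t$ in the resulting tree is a block of $b^t$ colors. For $t\ge1$, denote its children by $Q_1,\dots,Q_b$.

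For every such $Q$ and every $A\in\mathcal F$, create a vertex $(Q,A)$ with demand $|A|b^{t-1}$ and *reference set* $\bigcup_{y\in A}Q_y$. Two vertices are adjacent when their reference sets are disjoint. There are at most $|\mathcal F|b^T$ vertices, and the reference sets form an $s$-split coloring with $b^T$ colors.

Let $\varphi$ be a real $k$-split coloring. Let $X(Q)$ be the union of the sets assigned to the vertices at $Q$ and at its descendants. Put $a_t=\min\{R,t\Delta\}$. We prove by induction that $X(Q)$ has measure at least $a_tb^t$ when $Q$ has height $t$. This is trivial for $t=0$.

Let $t\ge1$, and take $b^{t-1}$ as the unit of length. Closing the gaps of $X(Q)$, we may assume that $X(Q)=[0,x)$. Each vertex at $Q$ still has at most $k$ intervals. Suppose that $x<a_tb$.

A *cell* is an interval $[j,j+1)\subseteq[0,x)$ with $j$ an integer. There are at most $Rb$ cells. For a cell $J$, let

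$$\mathcal F_J=\{A\in\mathcal F:J\subseteq\varphi(Q,A)\}.$$

Any two members of $\mathcal F_J$ intersect, since disjoint sets give adjacent vertices. If $\mathcal F_J$ is nonempty and its members have exactly one common element $y$, we *label* $J$ with $y$. Let $\mu(y)$ be the number of cells labeled $y$.

If $J$ is unlabeled and $\mathcal F_J\ne\emptyset$, there is a set of at most $s^2$ pairs such that every member of $\mathcal F_J$ contains one of them. This is a standard argument for intersecting families (cf. [6]). If there are two common elements, one pair suffices. If there is no common element, fix $A_0\in\mathcal F_J$, and for each $y\in A_0$ fix $A_y\in\mathcal F_J$ with $y\notin A_y$. Every member meets $A_0$ in some $y$ and then meets $A_y$. So the pairs $\{y,z\}$ with $y\in A_0$ and $z\in A_y$ suffice.

Let $P$ consist of these pairs for all unlabeled cells, together with $\{y,z\}$ whenever two consecutive cells have distinct labels $y$ and $z$. Then $|P|\le Rbs^2\le bs^3/8$, and $\sum_y\mu(y)\le Rb$.

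The sets $X(Q_y)$ are pairwise disjoint, and each has measure at least $a_{t-1}$. A cell $J$ labeled $y$ is disjoint from $X(Q_z)$ for every $z\ne y$. Indeed, some $A\in\mathcal F_J$ omits $z$, and $(Q,A)$ is adjacent to every vertex at or below $Q_z$. Consequently,

$$\sum_y\max\{\mu(y),a_{t-1}\}\le x<a_tb.$$

Since $a_{t-1}\le R$, this gives $\sum_y(\mu(y)-R)_+\le(a_t-a_{t-1})b\le\Delta b$. Hence $(\mu,P)$ is admissible.

Take $A$ as in Lemma 3. By (a), every cell contained in $\varphi(Q,A)$ is labeled by an element of $A$, and the cells inside any one interval of $\varphi(Q,A)$ have the same label. At most two units of each interval lie outside the cells it contains. By (b),

$$|A|\le2k+kR+|A|/2.$$

Thus $|A|\le6kR<s_1$, a contradiction. The claim at the root proves the lemma. ∎

## 3. Worst-case gains

We begin with the dependence on the number of vertices. Define

$$U(n,k)=1+\frac{\ln n}{\ln(1+k/\ln n)}.$$

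**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge16$, all finite $k\ge1$ and all $k\le\ell\le\infty$,*

$$C_1\min\Big\{\frac\ell k,\frac{U(n,k)}{\ln\ln n}\Big\}\le\Gamma(n,k,\ell)\le C_2\min\Big\{\frac\ell k,U(n,k)\Big\}.$$

*If, furthermore, $\ell\ge\ln^4n$ or $k\ge\ln^2n$, then $\Gamma(n,k,\ell)\ge C_1\min\{\ell/k,U(n,k)\}$.*

*Proof.* Write $\Lambda=\ln n$, $x=k/\Lambda$ and $U=U(n,k)$. We use the elementary estimates, uniform in $x>0$,

$$\frac1x\le\frac1{\ln(1+x)}\le1+\frac1x,\qquad\frac1{\ln(1+x)}=\Theta\Big(\frac{1+1/x}{\ln(2+x)}\Big).\tag{3}$$

The Stretching Lemma gives $\Gamma\le2\ell/k$. The Sampling Lemma with $\delta=1$, $g=2+x$ and $q=\lceil\Lambda/\ln g\rceil$ gives

$$\Gamma=O\Big(\Big(1+\frac1x\Big)\Big(1+\frac\Lambda{\ln(2+x)}\Big)\Big)=O(U).$$

This proves the upper bound.

Since $\Gamma\ge1$ and $U\le1+\Lambda+\Lambda^2/k$, for the lower bounds we may assume that $n$ is large and that $\min\{\ell/k,U\}\ge200$. In particular, $U\le2\Lambda^2$ and $\ln k\le\Lambda/199+\ln\Lambda$.

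We apply the Stacking Lemma with

$$L=\Lambda/2,\qquad R=\big\lfloor\tfrac18\min\{\ell/k,U\}\big\rfloor,\qquad T=\Big\lfloor\frac\Lambda{2\ln b}\Big\rfloor-3.$$

Note that $s_1\le\min\{\ell,kU\}$. We choose $m$ below so that $s\le\ell$ and $s\le\max\{2k\Lambda^2,\Lambda^4\}$. For large $n$ this gives $16\ln b=96\ln s\le\Lambda$, and hence $T\ge\Lambda/(4\ln b)$. The instance has at most $n$ vertices. As $L/h=\Theta(1+1/x)$, we obtain

$$\Gamma(n,k,\ell)\ge\min\Big\{R,\ \Omega\Big(\Lambda\Big(1+\frac1x\Big)\frac m{\ln s}\Big)\Big\}.\tag{4}$$

First take $m=1$. If $k\ge\Lambda^2$, then $\ln s=O(\ln(2+x))$, and by (3) the second term in (4) is $\Omega(U)$. If $k<\Lambda^2$, then $\ln s=O(\ln\Lambda)$, and that term is $\Omega(U/\ln\Lambda)$.

It remains to treat $k<\Lambda^2$ and $\ell\ge\Lambda^4$. Here $s_1\le kU\le2\Lambda^3$. Take the largest $m$ with $s_m\le\Lambda^4$. Then $m\ln g>\ln(\Lambda/2)$ and $\ln s\le4\ln\Lambda$, where $g\le2+8x$ by (1). Hence $m/\ln s=\Omega(1/\ln(2+x))$, and the second term in (4) is again $\Omega(U)$. ∎

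Theorem 1 also measures the strength of the linear programming bound given by stable sets. Let $\chi_f(G,d)$ be the least total weight of a nonnegative combination of incidence vectors of stable sets that equals $d$.

**Corollary 1.** *On graphs with at most $n$ vertices, the worst-case values of $\chi_1/\chi_f$ and $\chi_2/\chi_f$ are both $\Theta(\log^2n)$.*

*Proof.* The lower bounds follow from $\chi_f\le\chi_\infty$. For the upper bounds, choose an integer $t\ge1$ clearing the denominators of an optimal fractional solution, so that $\chi_\infty(G,td)=t\chi_f(G,d)$. Keeping only the colors divisible by $t$ shows that $t\chi_1(G,d)\le\chi_1(G,td)$. Apply Theorem 1 to $td$ and use $\chi_2\le\chi_1$. ∎

When the number of vertices is unrestricted, the Stretching Lemma cannot be improved at all.

**Theorem 2.** *Let $1\le k\le\ell<\infty$.*

*(a) The supremum of $\chi_k/\chi_\ell$ over all instances is $\lceil\ell/k\rceil$.*

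*(b) The supremum of $\chi_k^*/\chi_\ell^*$ is $\ell/k$. Furthermore, for every $\varepsilon>0$ there is an instance on a chordal graph with $\chi_\ell=\omega$ and $\chi_k\ge\chi_k^*\ge(\ell/k-\varepsilon)\,\omega$.*

*Proof.* Both upper bounds are given by Lemma 1.

(a) Consider the Kneser graph whose vertices are the $\ell$-subsets of $[N]$, with disjoint sets adjacent and $N\ge2\ell$. Give every vertex demand $\ell$, so that $\chi_\ell\le N$. Let $q=\lceil\ell/k\rceil$. In a $k$-split coloring every vertex has $q$ consecutive colors, and hence a color divisible by $q$. These colors form a proper coloring. The chromatic number is $N-2\ell+2$ by Lovász's theorem [10], so $\chi_k\ge q(N-2\ell+2)$. Let $N\to\infty$.

(b) Fix integers $b>\ell$ and $T\ge1$, and let $N=b^{T+1}$. Divide $[N]$ into consecutive *$t$-blocks* of size $b^t$, for $0\le t\le T$.

We construct a rooted tree of depth $T$ with a *bag* of vertices at each node. Each vertex receives a reference set in $[N]$, whose size is its demand. In a bag at depth $t$, the reference sets are pairwise disjoint and each lies in one $t$-block. The root bag is empty.

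A node at depth $t-1$ has one child for every subset $\Pi$ of its bag. The bag of that child consists of $\Pi$ and one new vertex for each $t$-block containing at most $\ell-1$ reference sets of vertices of $\Pi$. In such a block, at least $b-\ell+1$ of the $(t-1)$-blocks avoid these reference sets, and they form at most $\ell$ intervals. The reference set of the new vertex is the union of the first $b-\ell+1$ of them.

Two vertices are adjacent if they share a bag. The bags containing a given vertex form a subtree, so the graph is chordal (see [7]). Add an isolated vertex with reference set $[N]$. The reference sets then show that $\chi_\ell=\omega=N$.

Consider a real $k$-split coloring of length $c$. Put

$$\eta=\frac{b-\ell+1}{k(b+1)},\qquad H_t=\eta b^t,$$

and call $[jH_t,(j+1)H_t)$ the *$t$-cell of index $j$*. We choose a path down the tree. Let $z_t$ be the number of $t$-cells met by the sets assigned to its bag at depth $t$, so that $z_0=0$.

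Suppose the node at depth $t-1$ has been chosen. For some residue $r$ modulo $b$, its bag meets $p\ge z_{t-1}/b$ of the $(t-1)$-cells with index congruent to $r$. For each of these cells, select a vertex of the bag that meets it. Move to the child determined by the set $\Pi$ of selected vertices. Since $|\Pi|\le p$, this child has at least $N/b^t-p/\ell$ new vertices.

Each new vertex has demand $(b-\ell+1)b^{t-1}=k(H_t+H_{t-1})$. One of its intervals therefore has length at least $H_t+H_{t-1}$, and contains a whole $(t-1)$-cell of residue $r$. The bag is a clique, so these cells are distinct from each other and from the previous $p$ cells. Distinct $(t-1)$-cells of residue $r$ lie in distinct $t$-cells. Hence $z_t\ge p+N/b^t-p/\ell$, which gives

$$z_tH_t\ge(1-1/\ell)\,z_{t-1}H_{t-1}+\eta N.$$

Solving this recurrence and using $c\ge(z_T-1)H_T$, we get

$$\frac cN\ge\ell\eta\big(1-(1-1/\ell)^T\big)-\frac\eta b.$$

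The right-hand side tends to $\ell/k$ as $b,T\to\infty$. ∎

For $k=1$ and $\ell=2$, part (b) replaces the ratio $4/3$ of the example in [5] by the sharp value $2$. In the notation of [5], there are chordal instances for which $P_{SIC}(G,d,c)$ is nonempty at $c=\omega$, while $P_{IC}(G,d,c)$ is empty for every $c<(2-\varepsilon)\omega$.

Our last result finds the constant in Theorem 1 when $\ell=\infty$ and $k$ is polynomial in $n$.

**Theorem 3.** *Fix an integer $T\ge1$, let $k=k(n)$, and let $n\to\infty$.*

*(a) If $k\ge n^{1/T}\ln^3n$, then $\Gamma(n,k,\infty)\le T+o(1)$.*

*(b) If $k=o(n^{1/T})$, then $\Gamma(n,k,\infty)\ge T+1-o(1)$, and this bound holds already for perfect graphs.*

*In particular, if $0<\gamma<1$ and $1/\gamma\notin\mathbb Z$, then $\Gamma(n,\lceil n^\gamma\rceil,\infty)\to\lceil1/\gamma\rceil$.*

*Proof.* For (a), apply the Sampling Lemma with $q=T$, $g=(n\ln n)^{1/T}$ and $\delta=(\ln n)^{-1/3}$.

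For (b), let $b=2^u$ be the largest power of two with $3b^T\le n$. Then $k=o(b)$. Choose a power of two $w$ dividing $b$ such that $w\to\infty$ and $kw/b\to0$. Thus $\beta:=1/w+4kw/b$ tends to $0$.

Let $G_0$ be a single vertex of demand $1$. To obtain $G_t$, take $b$ copies of $G_{t-1}$ indexed by $y\in\mathbb F_2^u$, and join every two copies completely. For each nonzero $a\in\mathbb F_2^u$, add two adjacent vertices $v_{a,0}$ and $v_{a,1}$ of demand $b^t/2$. Join $v_{a,i}$ to all vertices of the copies $y$ with $\langle a,y\rangle\ne i$.

The graph $G_t$ has $3b^t-2$ vertices. It satisfies $\chi_\infty\le b^t$: give each copy its own block of $b^{t-1}$ colors, and give $v_{a,i}$ the blocks with $\langle a,y\rangle=i$.

To see that $G_t$ is perfect, contract each copy to a vertex. The resulting graph is obtained by gluing complements of bipartite graphs along a common clique, so it is perfect. Substituting perfect graphs for vertices preserves perfection [8].

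Let $r_0=1$ and $r_t=(1-\beta)r_{t-1}+1$. We claim that every real $k$-split coloring of $G_t$ uses a set of measure at least $r_tb^t$. This is clear for $t=0$. For $t\ge1$, take $b^{t-1}$ as the unit of length and write $r=r_{t-1}$. From the set used by each copy $y$, choose a subset $B_y$ of measure exactly $r$. These subsets are pairwise disjoint.

Cut $B=\bigcup_yB_y$, from left to right, into $b/w$ *windows* of measure $rw$. Each window meets at least $w$ of the sets $B_y$. Call a window *$a$-flat* if $\langle a,y\rangle$ is constant on the corresponding indices $y$. Their affine span has at least $w$ elements, so a window is $a$-flat for at most a fraction $1/w$ of the nonzero vectors $a$. We may therefore fix $a\ne0$ whose flat windows have total measure at most $rb/w$.

The set $Z$ used by $v_{a,0}$ and $v_{a,1}$ has measure $b$ and consists of at most $2k$ assigned intervals. A window contained in one of these intervals is $a$-flat, and each interval meets at most two windows that it does not contain. Hence $Z\cap B$ has measure at most $rb/w+4krw=\beta rb$. It follows that $Z\cup B$ has measure at least $b+rb-\beta rb=r_tb$, proving the claim. Since $r_T\to T+1$, part (b) follows.

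For the last assertion, use (a) with $T=\lceil1/\gamma\rceil$ and (b) with $T=\lfloor1/\gamma\rfloor$. ∎

## 4. Concluding remarks

On general conflict graphs, no fixed number of interruptions captures the benefit of preemption. With real endpoints, the $(k+1)$-st interval can gain a factor arbitrarily close to $(k+1)/k$. To guarantee a constant factor of the preemptive optimum, polynomially many intervals are needed. These are worst-case statements, and conflict graphs arising in ports may behave much better. For interval graphs, the bound of Buchsbaum et al. [2] for small demands, applied after cutting each demand into $k$ equal parts, shows that $\chi_k^*/\omega\to1$ uniformly as $k\to\infty$.

Theorem 1 leaves a gap of $O(\log\log n)$ when $k<\ln^2n$ and $\ell<\ln^4n$, and we do not know the exact order throughout that range. We also do not know the largest ratio $\chi_1/\chi_2$ on interval graphs.
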